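# When the D-Trace Estimator Exists: A Sharp Penalty Threshold for Differential Network Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lasso-penalized D-trace loss is a standard tool for estimating the difference of two precision matrices, and it supplies the refinement step of the transfer learning method Trans-Glasso. When the target sample is smaller than the dimension, this loss has no minimizer unless the penalty reaches a data-dependent threshold. We determine the threshold, including its constant. For isotropic Gaussian data with sample sizes proportional to the dimension $d$, we give its exact limit for every pair of aspect ratios. For a polynomially smaller target sample and arbitrary well-conditioned correlation matrices, we show that it is asymptotically at least $\{2(n_0^{-1}+n_1^{-1})\log(d^2/(n_0\min\{n_1,d\}))\}^{1/2}$, with equality when the populations are close. A large source sample therefore cannot remove the threshold. The main tool is a state evolution for a Kronecker-structured design, derived from symmetry and Poincaré inequalities.

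## 1 Introduction

The difference of two precision matrices, called the differential network, records how conditional dependencies change between populations. It can be estimated directly by minimizing an $\ell_1$-penalized quadratic function, the D-trace loss (Yuan et al., 2017). Zhao, Ma and Kolar (2024) use this estimator in Trans-Glasso to correct each source study toward a target study. They compute it by proximal gradient descent and select the penalty by an information criterion.

This presupposes that a minimizer exists at every penalty searched. Transfer learning, however, is meant for small target samples, and some of their experiments have 15 to 80 target observations in dimension 100. The quadratic term then vanishes on a subspace where the linear term does not. Below a certain penalty $\lambda_\star$, the objective is unbounded below and has no stationary point. Where is $\lambda_\star$, and how far can source data lower it?

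We answer this question in two regimes. Let $n_0$ and $n_1$ be the target and source sample sizes. When both are proportional to $d$ and the data are isotropic, $\sqrt d\,\lambda_\star$ converges to an explicit constant. For a source with $n_1\ge d$ and $n_0/d\to\gamma_0<1$, the result reads
$$
n_0\lambda_\star^2=\Big(\frac1{1-\gamma_0}+\frac{n_0}{n_1}\Big)\frac{t\delta}{2\varphi(t)-t\delta}+o_P(1),\qquad \delta=1-(1-\gamma_0)^2, \tag{1}
$$
where $\varphi$ is the standard normal density and $t$ is its upper $\delta/2$ quantile. When $n_0$ is polynomially smaller than $d$, we obtain the sharp constant for general correlation matrices.

The difficulty is that the problem has order $d^2$ unknowns and constraints, but only order $d^2$ independent random variables. The same variables also determine both the design and the response. We show that a message passing iteration nevertheless has asymptotically Gaussian entries, and we turn its output into matching primal and dual certificates.

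### 1.1 Related Work

**Differential networks and transfer learning.** The consistency results of Zhao, Cai and Li (2014), Yuan et al. (2017) and Zhao, Ma and Kolar (2024) take the penalty to be a large multiple of $\sqrt{\log d/\min\{n_0,n_1\}}$. They implicitly bound $\lambda_\star$ from above at that order. Our results show that this bound is loose by a factor $\sqrt{\log d}$ in the proportional regime. Yu, Drton and Shojaie (2019) observed that penalized score matching losses can be unbounded, and Lin et al. (2024) address nonexistence for a D-trace change point estimator. Both modify the objective. We know of no earlier determination of the threshold.

**Existence thresholds.** Candès and Sur (2020) found the boundary for existence of the logistic maximum likelihood estimator. Such results use conic geometry or Gaussian comparison (Amelunxen et al., 2014; Thrampoulidis, Oymak and Hassibi, 2015), which require a uniformly random subspace or a Gaussian design. The D-trace problem has neither.

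**Message passing and certificates.** Our iteration is an instance of orthogonal approximate message passing (Ma and Ping, 2017; Rangan, Schniter and Fletcher, 2019). The universality theorems of Dudeja, Lu and Sen (2023) and Wang, Zhong and Fan (2024) rely on independent entries or on a sign symmetry for each coordinate. Here there are only $d$ signs for $\binom d2$ coordinates, so we prove the state evolution directly. Its use to produce approximate fixed points follows Bayati and Montanari (2012) and Bolthausen (2014). To reach exact feasibility, we combine the golfing scheme of Gross (2011) with the repeated truncation of Lyubarskii and Vershynin (2010).

### 1.2 Organization and Notation

Section 2 defines the threshold, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

**Notation.** For a matrix $B$, $|B|_1$ and $|B|_\infty$ are entrywise norms, $\|B\|_2$ is the spectral norm, and $\|B\|_{\mathrm F}$ is the Frobenius norm. We write $\langle B,B'\rangle=\operatorname{tr}(B^\top B')$ and $\operatorname{sym}(B)=(B+B^\top)/2$. Soft thresholding is $\eta_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$, applied entrywise. The variables $N,N_c$ are jointly standard normal with correlation $c$. Limits are taken as $d\to\infty$, and constants may change between lines.

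## 2 Problem Setup

Let $X\in\mathbb R^{n_0\times d}$ be the target sample and $Y\in\mathbb R^{n_1\times d}$ a source sample. Trans-Glasso estimates a separate differential network for each source, so one source suffices.

**Assumption 1.** The rows of $X$ and $Y$ are independent, with laws $N(0,\Sigma^{(0)})$ and $N(0,\Sigma^{(1)})$. Both covariance matrices have eigenvalues in $[1/M,M]$ for a constant $M$.

Write $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$ and $\Psi^\star=\Omega^{(1)}-\Omega^{(0)}$. Let $S_0=X^\top X/n_0$, $S_1=Y^\top Y/n_1$ and $A=S_0-S_1$. The D-trace estimator minimizes
$$
\tfrac12\langle\Psi,\mathcal H\Psi\rangle-\langle\Psi,A\rangle+\lambda|\Psi|_1,\qquad \mathcal H\Psi=\tfrac12(S_0\Psi S_1+S_1\Psi S_0). \tag{2}
$$
This function is convex and invariant under transposition, so we work in the space of symmetric matrices. There, the kernel and range of $\mathcal H$ are
$$
\mathcal K=\{\Psi:X\Psi Y^\top=0\},\qquad \mathcal V=\mathcal K^\perp=\{\operatorname{sym}(X^\top BY):B\in\mathbb R^{n_0\times n_1}\}.
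$$
Let $\mathcal P$ be the orthogonal projection onto $\mathcal K$. By duality,
$$
\operatorname{dist}(B):=\min_{V\in\mathcal V}|B-V|_\infty=\max\{\langle\Psi,B\rangle:\Psi\in\mathcal K,\ |\Psi|_1\le1\}. \tag{3}
$$

**Lemma 1.** *Let $\lambda_\star=\operatorname{dist}(A)$. The objective (2) has a minimizer if $\lambda\ge\lambda_\star$ and is unbounded below otherwise.*

For $\lambda<\lambda_\star$, the constraint $|S_0\Psi S_1-A|_\infty\le\lambda$ of Zhao, Cai and Li (2014) is also infeasible, because $\operatorname{sym}(S_0\Psi S_1)\in\mathcal V$. If both sample sizes are at least $d$, then $\lambda_\star=0$ almost surely.

## 3 Theoretical Analysis

### 3.1 Sample Sizes Proportional to the Dimension

Suppose that $n_k/d\to\gamma_k\in(0,\infty)$ with $\min\{\gamma_0,\gamma_1\}<1$. Put $\bar\gamma_k=\min\{\gamma_k,1\}$, and define $\delta$, $\rho$ and $t>0$ by
$$
\delta=2\bar\gamma_0\bar\gamma_1-(\bar\gamma_0+\bar\gamma_1-1)_+^2,\qquad \rho=1-\delta,\qquad \mathbb P(|N|>t)=\delta .
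$$
Let $x_\pm=\big(\sqrt{\bar\gamma_0(1-\bar\gamma_1)}\pm\sqrt{\bar\gamma_1(1-\bar\gamma_0)}\big)^2$. Let $\nu_k$ be the probability measure with mass $(\bar\gamma_k-\bar\gamma_{1-k})_+/\bar\gamma_k$ at $0$, mass $(\bar\gamma_0+\bar\gamma_1-1)_+/\bar\gamma_k$ at $1$, and density
$$
\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\bar\gamma_k\,x(1-x)}\quad\text{on }(x_-,x_+).
$$
This is the limiting spectral law of one uniformly random projection compressed to the range of an independent one (Wachter, 1980). Finally, set $K(x,y)=(1-x)(1-y)/(1-xy)$, with $K(1,1)=0$, and
$$
\sigma^2=\frac1{\bar\gamma_0}+\frac1{\bar\gamma_1}-2+\sum_{k=0}^1\frac1{\max\{\gamma_k,1\}}\iint K(x,y)\,d\nu_k(x)\,d\nu_k(y).
$$

**Theorem 1.** *Suppose Assumption 1 holds with $\Sigma^{(0)}=\Sigma^{(1)}=I$. Then, in probability,*
$$
\sqrt d\,\lambda_\star\to\Lambda(\gamma_0,\gamma_1):=\sigma\sqrt{\frac{t\delta}{\rho\,\{2\varphi(t)-t\delta\}}}.
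$$

The proof is in Appendix B. The limit has two ingredients. The number $\delta$ is the fraction of directions in which the loss has curvature. The number $\sigma^2/d$ is the entrywise variance left after a least squares approximation of $A$ from $\mathcal V$, with the trace of the residual held at zero.

When the source is large, the formula is elementary and tolerates a nonzero differential network.

**Corollary 1.** *Suppose Assumption 1 holds, $n_k/d\to\gamma_k\in(0,\infty)$, $\gamma_0<1$ and $n_1\ge d$. If $\Omega^{(0)}=I$ and $\|\Psi^\star\|_{\mathrm F}^2=o(d)$, then (1) holds.*

This allows $o(d)$ changed entries of constant size. Once $n_1\ge d$, further source data reduce only the term $n_0/n_1$ in (1). For the ratios $(\gamma_0,\gamma_1)=(0.3,1.2)$, which occur in the experiments of Zhao, Ma and Kolar (2024), the isotropic threshold is about $1.36/\sqrt{n_0}$. As $\gamma_0\uparrow1$, the limit in (1) vanishes like $\pi(1-\gamma_0)/2$.

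### 3.2 Small Targets and General Correlation Matrices

Define
$$
s=\sqrt{\frac1{n_0}+\frac1{n_1}},\qquad \lambda^\circ=s\sqrt{2\log\frac{d^2}{n_0\min\{n_1,d\}}}.
$$

**Theorem 2.** *Suppose Assumption 1 holds and both covariance matrices have unit diagonal. Let $d^c\le n_0\le d^{1-c}$ and $n_0\le n_1\le d^{1/c}$ for a constant $c>0$. Then $\lambda_\star\ge(1-o_P(1))\lambda^\circ$. Moreover, $\lambda_\star/\lambda^\circ\to1$ in probability under either of the following conditions:*

*(a) $n_1\ge d$ and $\|\Psi^\star\|_{\mathrm F}^2\log d=o(n_0)$;*

*(b) $\|\Psi^\star\|_2+\|\Psi^\star\|_{\mathrm F}/\sqrt{n_1}=O(\log^{-2}d)$.*

The proof is in Appendix C. No sparsity is assumed, and the lower bound needs no relation between the populations. Zero minimizes (2) exactly when $\lambda\ge|A|_\infty$, so we also obtain the length of the nontrivial solution path.

**Corollary 2.** *In the setting of Theorem 2, let $\Psi^\star=0$ and $n_k=d^{a_k+o(1)}$. Then, in probability,*
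$$
\frac{\lambda_\star}{|A|_\infty}\to\sqrt{1-\frac{a_0+\min\{a_1,1\}}2}.
$$

For example, when $n_0=n_1=\sqrt d$, the estimator ceases to exist at about 71% of the penalty at which it first becomes nonzero.

## 4 Conclusion

We have located the penalty below which the D-trace estimator, and hence the refinement step of Trans-Glasso, is undefined. The formulas indicate where a tuning grid must end, and the linear program (3) gives the exact endpoint for a given data set.

Our results are asymptotic and assume Gaussian data. Two constants remain undetermined: the proportional limit for general covariance matrices, and the limit in Theorem 2 when $n_1<d$ and the change is strong.

## A Preliminary Lemmas

We use the following facts. In the first three, $h$ is a function of a standard Gaussian vector.

- **(G1)** If $h$ is locally Lipschitz and $q\ge2$, then $\|h-\mathbb Eh\|_{L^q}\le C\sqrt q\,\big\|\|\nabla h\|_2\big\|_{L^q}$ (Pisier, 1986).
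- **(G2)** If $h$ is a polynomial of degree at most four and $q\ge2$, then $\|h\|_{L^q}\le q^2\|h\|_{L^2}$ (Janson, 1997).
- **(G3)** If $h\in C^2$ has mean zero, variance $v>0$ and a finite fourth moment, its total variation distance from $N(0,v)$ is at most $2\sqrt5\,v^{-1}\big\|\|\nabla h\|_2\big\|_{L^4}\big\|\|\nabla^2h\|_2\big\|_{L^4}$ (Chatterjee, 2009).
- **(G4)** The singular values of an $m\times n$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

*Proof of Lemma 1.* If $\lambda<\lambda_\star$, the objective tends to $-\infty$ along the ray through a maximizer in (3). Otherwise, write $A=\mathcal H\Psi_0+B$ with $|B|_\infty\le\lambda$. The objective is then at least $-\frac12\langle\Psi_0,\mathcal H\Psi_0\rangle$. It is quadratic on each orthant, and a quadratic function bounded below on a polyhedron attains its infimum (the Frank–Wolfe theorem). ∎

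Let $\Pi_0,\Pi_1$ project onto the row spaces of $X,Y$, whose dimensions are $r_k=\min\{n_k,d\}$. Choose orthonormal bases $(u_i)$ and $(w_j)$ of these spaces with $\langle u_i,w_j\rangle=c_i1\{i=j\}$ and $c_i\in[0,1]$. Set $c_i=0$ for $i>\min\{r_0,r_1\}$. Let $r$ count the $c_i$ equal to one, and let $c_*$ be the largest remaining value, or zero if there is none.

**Lemma 2.** *We have $\dim\mathcal V=r_0r_1-\binom r2$, and every symmetric $B$ satisfies*
$$
(1-c_*)\|B-\mathcal PB\|_{\mathrm F}^2\le2\|\Pi_0B\Pi_1\|_{\mathrm F}^2 .
$$
*For $i\ne j$, the matrix $u_{ij}=\sqrt2\operatorname{sym}(u_iu_j^\top)$ satisfies $\|\mathcal Pu_{ij}\|_{\mathrm F}^2=K(c_i^2,c_j^2)$. The same holds with $w$ in place of $u$.*

*Proof.* The matrices $v_{ij}=\sqrt2\operatorname{sym}(u_iw_j^\top)$ span $\mathcal V$, and
$$
\langle v_{ij},v_{kl}\rangle=1\{(k,l)=(i,j)\}+c_ic_j1\{(k,l)=(j,i)\}.
$$
This Gram matrix has eigenvalues $1\pm c_ic_j$ for $i<j$, together with $1+c_i^2$ and $1$. It has $\binom r2$ zero eigenvalues, and the rest are at least $1-c_*$. Since $\sum_{i,j}\langle B,v_{ij}\rangle^2=2\|\Pi_0B\Pi_1\|_{\mathrm F}^2$, the first two claims follow.

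The matrix $u_{ij}$ has inner product $c_j$ with $v_{ij}$, inner product $c_i$ with $v_{ji}$, and is orthogonal to the others. If $c_ic_j<1$, its projection onto $\mathcal V$ has squared norm $(c_i^2+c_j^2-2c_i^2c_j^2)/(1-c_i^2c_j^2)=1-K(c_i^2,c_j^2)$. If $c_ic_j=1$, it belongs to $\mathcal V$. ∎

**Lemma 3.** *Let $S_0',S_1'$ be sample covariances of fixed subsets of $m_0$ and $m_1$ observations. For a fixed symmetric $E$, put $V=\operatorname{sym}(S_0'\Omega^{(0)}E\Omega^{(1)}S_1')\in\mathcal V$. Each entry of $E-V$ is a centered Gaussian polynomial of degree at most four, with variance at most*
$$
C_M\Big(\frac{\max_i\|Ee_i\|_2^2}{\min\{m_0,m_1\}}+\frac{\|E\|_{\mathrm F}^2}{m_0m_1}\Big).
$$

*Proof.* With $\Xi_k=S_k'-\Sigma^{(k)}$, we have
$$
V-E=\operatorname{sym}\big(\Xi_0\Omega^{(0)}E+E\Omega^{(1)}\Xi_1+\Xi_0\Omega^{(0)}E\Omega^{(1)}\Xi_1\big).
$$
Apply $\mathbb E(u^\top\Xi_kv)^2\le2M^2\|u\|_2^2\|v\|_2^2/m_k$ once to each of the first two terms and twice to the third. ∎

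**Lemma 4.** *If $n_1\ge d$ and $\|v\|_2\le\epsilon\|v\|_1$ on $\ker X$, then $\operatorname{dist}(B)\le\epsilon^2\|B\|_{\mathrm F}$ for all symmetric $B$.*

*Proof.* This is the tensorization argument used by Indyk and Szarek (2010). Here $\mathcal K=\{\Psi:X\Psi=0\}$. For $\Psi\in\mathcal K$ and a standard Gaussian vector $g$,
$$
|\Psi|_1\ge\epsilon^{-1}\sum_i\|\Psi e_i\|_2=\epsilon^{-1}\sqrt{\tfrac\pi2}\,\mathbb E\|\Psi g\|_1\ge\epsilon^{-2}\sqrt{\tfrac\pi2}\,\mathbb E\|\Psi g\|_2\ge\epsilon^{-2}\|\Psi\|_{\mathrm F}.
$$
Now use (3). ∎

## B Proof of Theorem 1 and Corollary 1

### B.1 Additional Notation

Until the proof of Corollary 1, both covariance matrices equal $I$. Call $\gamma=(\gamma_0,\gamma_1)$ *regular* if none of $\gamma_0,\gamma_1,\gamma_0+\gamma_1$ equals one. All random objects are sequences indexed by $d$. Polynomials have fixed degree, and all coefficients are deterministic and bounded in $d$.

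Write $U=O_*(a_d)$ if $\sup_d\|U/a_d\|_{L^{\ell d}}<\infty$ for every fixed $\ell\ge1$. Write $U\prec a_d$ if $\|U\|_{L^q}\le C_{q,\epsilon}d^\epsilon a_d$ for all fixed $q$ and $\epsilon>0$. Both notions respect sums and products. The second, when uniform, also respects maxima over polynomially many indices. For random matrices, set
$$
[F,F']=d^{-2}\,\mathbb E\langle F,F'\rangle,\qquad \|F\|_{\rm av}=[F,F]^{1/2}.
$$

Let $\partial_\zeta$ denote differentiation in a unit direction $\zeta$ in the space of data $(X,Y)$. Put $\|\partial F\|=\sup_\zeta\|\partial_\zeta F\|_{\mathrm F}$ and $\|\partial^2F\|=\sup_\zeta\|\partial^2_\zeta F\|_{\mathrm F}$. By (G4) and the product rule, every noncommutative polynomial $W$ in $S_0,S_1$ satisfies
$$
\|W\|_2=O_*(1),\qquad\|\partial W\|=O_*(d^{-1/2}),\qquad\|\partial^2W\|=O_*(d^{-1}). \tag{4}
$$

**Tame matrices.** A symmetric, locally Lipschitz $F(X,Y)$ is *equivariant* if $F(XO,YO)=O^\top FO$ for every signed permutation matrix $O$. Its mean is then a multiple of $I$. Applying (G1) to $v^\top Fv$ on a $1/4$-net of the sphere of size $9^d$ gives, for $q\ge d$,
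$$
\big\|\|F\|_2\big\|_{L^q}\le|\mathbb EF_{11}|+C\sqrt q\,\big\|\|\partial F\|\big\|_{L^q}. \tag{5}
$$
Call an equivariant $F$ *tame* if $\|\partial F\|=O_*(1)$ and $\|F\|_2=O_*(\sqrt d)$.

Let $\mathcal O$ set the diagonal of a matrix to zero. By (4), $\sqrt d\,W$ is tame for symmetric $W$. Tameness is preserved by linear combinations, by $\mathcal O$, and by $q(\mathcal H)$ for a polynomial $q$. By (5), an odd Lipschitz function applied entrywise to a tame matrix with zero diagonal gives a tame matrix. The entries of a tame $F$ have bounded variance by (G1), so
$$
\|F-\mathcal OF\|_{\rm av}=\big|[F,\sqrt d\,I]\big|+o(1). \tag{6}
$$

**Fields.** Identify symmetric matrices with zero diagonal with vectors indexed by pairs $a=\{i,j\}$. On this space, let $\mu(q)$ be the expected normalized trace of $\mathcal Oq(\mathcal H)$, and put $\mathcal M_q=\mathcal Oq(\mathcal H)-\mu(q)$. Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is odd and $C^2$, with $\psi'$ and $\psi''$ bounded. A *field* is a matrix built in finitely many steps from the following rules.

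1. $\sqrt d\,\mathcal OW$ is a field for every symmetric polynomial $W$ in $S_0,S_1$.
2. Linear combinations of fields are fields.
3. If $Z$ is a field and $\psi$ is admissible, then $\mathcal M_q\psi^\circ(Z)$ is a field, where $\psi^\circ(Z)=\psi(Z)-\mathbb E[\psi'(Z_{12})]\,Z$ and $\psi$ acts entrywise.

Fields are tame. A *multiplier* is a diagonal operator with entries $\psi'(Z_a)-\mathbb E\psi'(Z_a)$, for a field $Z$ and an admissible $\psi$. A *limit field* is a random symmetric matrix $Z$ such that, for every $\epsilon>0$, some field $\tilde Z$ has $\limsup\|Z-\tilde Z\|_{\rm av}\le\epsilon$.

Finally, put $\kappa=d/r_0-d/r_1$ and
$$
R=\sqrt d\,\{\mathcal P(A-\kappa I)+\kappa I\},\qquad f(z)=\eta_t(z)-\delta z,\qquad b=\mathbb E|\eta_t(N)|=2\varphi(t)-t\delta .
$$

### B.2 Useful Lemmas

The following lemmas are proved in Section B.4.

**Lemma 5.** *Let $\mathcal M_0,\dots,\mathcal M_k$ be operators of the form $\mathcal M_q$, and let $\mathcal D_1,\dots,\mathcal D_k$ be multipliers. Then $T=\mathcal M_0\mathcal D_1\mathcal M_1\cdots\mathcal D_k\mathcal M_k$ satisfies $\max_{a,a'}|T_{aa'}|\prec d^{-1/2}$.*

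**Lemma 6.** *The $(1,2)$ entries of finitely many fields have bounded moments of every order. They converge jointly to a centered Gaussian vector along any subsequence on which their covariances converge.*

**Lemma 7.** *Let $\gamma$ be regular. For every $\epsilon>0$ there is a polynomial $q$ with $q(0)=1$ such that*
$$
\limsup\big\|\|q(\mathcal H)-\mathcal P\|_{\rm op}\big\|_{L^4}\le\epsilon,\qquad\limsup|\mu(q)-\rho|\le\epsilon .
$$
*Moreover, $R$ is a limit field and $\|R\|_{\rm av}\to\sigma$.*

**Lemma 8.** *Let $\gamma$ be regular, and let $Z,Z'$ be limit fields with $\|Z\|_{\rm av}\to1$. Then:*

*(i) $(\mathcal P-\rho)f(Z)$ is a limit field;*

*(ii) $[f(Z),Z']\to0$ and $[f(Z),\sqrt d\,\mathcal PA]\to0$;*

*(iii) if $\|Z'\|_{\rm av}\to1$ and $[Z,Z']\to c$, then $[f(Z),f(Z')]\to\mathbb Ef(N)f(N_c)$;*

*(iv) $d^{-2}|\eta_t(Z)|_1\to b$ in $L^1$.*

### B.3 Remaining Proof

The function $K$ is continuous on $[0,1]^2$, and $\nu_k$ is weakly continuous in $\gamma$. Hence $\Lambda$ and its ingredients are continuous and positive on $\{\min_k\gamma_k<1\}$.

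**Step 1: an approximate fixed point.** Let $\gamma$ be regular and put $\omega=t/\Lambda$. Direct integration and the definition of $\Lambda$ give
$$
\mathbb Ef'(N)=0,\qquad\mathbb Ef'(N)^2=\rho\delta,\qquad\mathbb Ef(N)^2=\rho\delta-tb,\qquad\frac{\omega^2\sigma^2}{\rho^2}=\frac{tb}{\rho\delta}.
$$
Define
$$
Z^0=R/\sigma,\qquad Z^{j+1}=\frac{(\mathcal P-\rho)f(Z^j)}{\rho\delta}+\frac\omega\rho R. \tag{7}
$$
We have $\mathcal PR=\sqrt d\,\mathcal PA$ and $(\mathcal P-\rho)^2=(1-2\rho)(\mathcal P-\rho)+\rho\delta$. For limit fields $Z,Z'$ with limiting norm one, Lemma 8(i)–(ii) therefore yields
$$
[(\mathcal P-\rho)f(Z),R]\to0,\qquad[(\mathcal P-\rho)f(Z),(\mathcal P-\rho)f(Z')]=\rho\delta\,[f(Z),f(Z')]+o(1).
$$
By induction, each $Z^j$ is a limit field with limiting norm one. The limits $\chi_j=\lim[Z^j,Z^{j+1}]$ exist and satisfy
$$
\chi_0=\omega\sigma/\rho>0,\qquad\chi_{j+1}=h(\chi_j),\qquad h(c)=\frac{tb+\mathbb Ef(N)f(N_c)}{\rho\delta}.
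$$
The Hermite expansion of $f$ shows that $h$ is a power series with nonnegative coefficients, with $h(0)>0$ and $h(1)=h'(1)=1$. Thus $h(c)>c$ on $[0,1)$, and $\chi_j\to1$.

Fix $j$ and write $Z=Z^j$, $\Theta=Z^j-Z^{j+1}$, $U=\eta_t(Z)$ and $Q=Z-U$. Then $\|\Theta\|_{\rm av}\to\epsilon_j:=\sqrt{2-2\chi_j}$, which tends to zero with $j$. Also $|Q|_\infty\le t$, $\langle U,Q\rangle=t|U|_1$ and $f(Z)=\rho U-\delta Q$. Rearranging (7), and then applying $\mathcal P$, gives
$$
\rho U=\mathcal Pf(Z)+\delta\omega R+\rho\delta\Theta,\qquad\omega\sqrt d\,\mathcal PA=\mathcal P(Q-\rho\Theta). \tag{8}
$$

**Step 2: the lower bound.** Since $R-\kappa\sqrt d\,I\in\mathcal K$, the first identity in (8) shows that
$$
\Psi:=\rho U-\rho\delta\Theta-\delta\omega\kappa\sqrt d\,I\in\mathcal K .
$$
Here $\limsup\|\Psi\|_{\rm av}\le C$, uniformly in $j$ and locally uniformly in $\gamma$. The second identity gives $\omega\sqrt d\,\langle\Psi,A\rangle=\langle\Psi,Q-\rho\Theta\rangle$. Using $|\sqrt d\,I|_1=d^{3/2}$, $|\Theta|_1\le d\|\Theta\|_{\mathrm F}$ and Lemma 8(iv), we obtain
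$$
d^{-2}|\Psi|_1=\rho b+e,\qquad d^{-2}\omega\sqrt d\,\langle\Psi,A\rangle=t\rho b+e',\qquad\limsup\mathbb E(|e|+|e'|)\le C\epsilon_j. \tag{9}
$$
By (3) and Markov's inequality, letting $j\to\infty$ gives $\sqrt d\,\lambda_\star\ge t/\omega-o_P(1)=\Lambda-o_P(1)$.

If $\gamma$ is not regular, append $\lfloor\beta n_k\rfloor$ independent observations to sample $k$. For small $\beta>0$, the pair $(1+\beta)\gamma$ is regular. The enlarged data have a kernel contained in $\mathcal K$, and their linear term $A^+$ satisfies $\|\sqrt d(A-A^+)\|_{\rm av}\le C\sqrt\beta$. Their certificate thus satisfies (9) for the original $A$, with the constants of $(1+\beta)\gamma$ and error $C(\epsilon_j+\sqrt\beta)$. Let $j\to\infty$ and then $\beta\to0$.

**Step 3: approximate feasibility.** For regular $\gamma$ and any $\epsilon>0$, there are tame matrices $\tilde Q,E$ with
$$
\sqrt d\,A-\tilde Q-E\in\mathcal V,\qquad|\tilde Q|_\infty\le\Lambda,\qquad\limsup\|E\|_{\rm av}\le\epsilon. \tag{10}
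$$
To see this, take $j$ large and a field $\tilde Z$ close to $Z^j$. Set $\tilde Q=\{\tilde Z-\eta_t(\tilde Z)\}/\omega$. By (8), $\|\mathcal P(\sqrt d\,A-\tilde Q)\|_{\rm av}$ is small. Set $E=q(\mathcal H)(\sqrt d\,A-\tilde Q)$, with a sufficiently accurate $q$ from Lemma 7. Because $q(0)=1$, the operator $1-q(\mathcal H)$ maps into $\mathcal V$, and (10) follows.

**Step 4: exact feasibility.** The error $E$ is small only on average. We remove it with held-out observations. Let $\gamma$ be arbitrary, fix a small $\beta>0$, and put $\beta_j=\beta^{2^{j-1}}$ for $j\ge1$. Let $J$ be the first index with $\beta_J\le\log^{-10}d$. Then $\beta_J\ge\log^{-20}d$ and $J=O(\log\log\log d)$.

From sample $k$, set aside disjoint batches of sizes $\lfloor\beta_jn_k\rfloor$ for $1\le j\le J$. The remaining observations form batch $0$. Its limiting aspect ratios $\gamma'$ are regular for small $\beta$ and tend to $\gamma$ as $\beta\to0$. Let $A_j,\mathcal H_j$ be computed from batch $j$. The range of every $\mathcal H_j$ lies in $\mathcal V$. With $\beta_0=1-\sum_{j=1}^J\beta_j$, rounding gives $|A-\sum_{j=0}^J\beta_jA_j|_\infty=O_P(J^2/d)$.

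Apply (10) to batch $0$ with $\epsilon=\beta^2/2$. Set $E_0=\beta_0E$ and, for $1\le j\le J$,
$$
B_j=E_{j-1}-\mathcal H_jE_{j-1}+\beta_j\sqrt d\,A_j,\qquad E_j=\eta_{\beta_j^{1/4}}(B_j).
$$
These matrices are equivariant and depend only on batches $0,\dots,j$. Modulo $\mathcal V$,
$$
\sqrt d\sum_{j=0}^J\beta_jA_j\equiv\beta_0\tilde Q+\sum_{j=1}^{J-1}(B_j-E_j)+B_J .
$$
Consequently,
$$
\sqrt d\,\lambda_\star\le\Lambda(\gamma')+\sum_{j\ge1}\beta_j^{1/4}+|B_J|_\infty+o_P(1). \tag{11}
$$

We show by induction that, for large $d$ and $1\le j\le J$,
$$
\|E_{j-1}\|_{\rm av}\le\beta_j^2,\qquad\max_{i,l}\|(B_j)_{il}\|_{L^q}\le Cq^2\sqrt{\beta_j}\quad(2\le q\le\log d), \tag{12}
$$
where $C$ depends only on $\gamma$. The first bound holds for $j=1$. Suppose it holds up to index $j$.

We first control derivatives. Let $L_i=1+\big\|\|\partial E_i\|\big\|_{L^d}$, so that $L_0=O(1)$. Let $\Gamma_i=1+(\|X_i\|_2+\|Y_i\|_2)/\sqrt d$, where $X_i,Y_i$ form batch $i$. The product rule gives
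$$
\|\partial E_i\|\le C\beta_i^{-2}\Gamma_i^4\big(1+\|\partial E_{i-1}\|+\|E_{i-1}\|_2/\sqrt d\big).
$$
The factor $\Gamma_i^4$ is independent of the bracket and bounded in $L^d$. By (5) and $|\mathbb E(E_{i-1})_{11}|\le\sqrt d\,\|E_{i-1}\|_{\rm av}$, we get $L_i\le C\beta_i^{-2}L_{i-1}$ for $i\le j$. Hence $L_{j-1}\le C^J\beta_J^{-4}L_0=d^{o(1)}$.

Next, each variable $d^{-1/2}\|E_{j-1}e_i\|_2$ has mean at most $\|E_{j-1}\|_{\rm av}$, by equivariance. By (G1), their maximum over $i$ has $L^{\log d}$ norm at most $\beta_j^2+d^{-1/2+o(1)}\le2\beta_j^2$. Call this maximum $\varrho$. Given the earlier batches, Lemma 3 shows that each entry of $B_j$ is a centered polynomial of degree at most four, with variance at most $C(\beta_j+\varrho^2/\beta_j^2)$. Now (G2) gives the second bound in (12).

Finally, $\eta_\tau(z)^2\le z^{32}/\tau^{30}$, so for small $\beta$,
$$
\|E_j\|_{\rm av}^2\le C\beta_j^{16-15/2}\le\beta_j^8=\beta_{j+1}^4 .
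$$
This closes the induction.

Taking $q=\log d$ in (12) gives $\mathbb E|B_J|_\infty\le C\sqrt{\beta_J}\log^2d\to0$. Letting $\beta\to0$ in (11) completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* For $\gamma_1\ge1$, the measure $\nu_0$ is concentrated at $1$, and $\nu_1$ has mass $1-\gamma_0$ at $0$ and the rest at $1$. Thus $\sigma^2=(1-\gamma_0)/\gamma_0+(1-\gamma_0)^2/\gamma_1$ and $\rho=(1-\gamma_0)^2$. This gives (1) when $\Psi^\star=0$.

In general, write $Y=Y'(\Sigma^{(1)})^{1/2}$. Replacing $Y'$ by $Y$ leaves $\mathcal V$ unchanged and changes $S_1$ by $O_P(\|\Psi^\star\|_{\mathrm F})=o_P(\sqrt d)$ in Frobenius norm. By Kashin's theorem (Kashin, 1977), the uniformly random subspace $\ker X$ satisfies $\|v\|_2\le Cd^{-1/2}\|v\|_1$ with probability tending to one. Lemma 4 shows that $\lambda_\star$ changes by $o_P(d^{-1/2})$. ∎

### B.4 Proof of Useful Lemmas

#### Proof of Lemma 5

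We use induction on $k$ and differentiate $T_{aa'}$ by the product rule. By (4), a derivative falling on some $\mathcal M_j$ contributes $O_*(d^{-1/2})$.

A derivative falling on $\mathcal D_j$ contributes $v^\top(\partial_\zeta\mathcal D_j)w$. Here $v$ is a row of $\mathcal M_0\mathcal D_1\cdots\mathcal M_{j-1}$, so $\|v\|_\infty\prec d^{-1/2}$ by induction. Both $w$ and the diagonal of $\partial_\zeta\mathcal D_j$ have Euclidean norm $O_*(1)$, uniformly in $\zeta$. Hence $\|\nabla T_{aa'}\|_2\prec d^{-1/2}$, and (G1) gives $T_{aa'}-\mathbb ET_{aa'}\prec d^{-1/2}$.

If $a\ne a'$, some variable belongs to exactly one of the two pairs. Changing its sign leaves the multipliers unchanged, because $\psi'$ is even, and negates $T_{aa'}$. Thus $\mathbb ET_{aa'}=0$.

By permutation symmetry, $\mathbb ET_{aa}$ is the expected normalized trace of $T$. It vanishes for $k=0$. For $k\ge1$, move $\mathcal M_0$ to the end of the trace. Since $1-\mathcal O$ has rank $d$,
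$$
\mathcal M_k\mathcal M_0=\mathcal M_q+\mu(q)+\mathcal R
$$
for a polynomial $q$ and an operator $\mathcal R$ of rank at most $d$ and norm $O_*(1)$. We bound the three resulting contributions.

- The term with $\mathcal R$ is $O(1/d)$.
- The term with $\mathcal M_q$ is an average of diagonal entries of a shorter product, weighted by $\mathcal D_1$. It is $\prec d^{-1/2}$ by induction.
- For $k\ge2$, the term with $\mu(q)$ has the same form, with weights $\mathcal D_1\mathcal D_k$. For $k=1$, it vanishes because $\mathbb E\operatorname{tr}\mathcal D_1=0$. ∎

#### Proof of Lemma 6

Let $w$ be a row of the identity or of a product $\mathcal M_0\mathcal D_1\cdots\mathcal M_{k-1}\mathcal D_k$. We claim that every field $Z$ satisfies
$$
\sup_\zeta|w^\top\partial_\zeta^2Z|\prec d^{-1/2}. \tag{13}
$$
We argue by induction on the construction of $Z$, for all such $w$ at once. Rule 1 is covered by (4), since $\|w\|_2=O_*(1)$. Rule 2 is immediate.

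For Rule 3, let $Z=\mathcal M_qF$ with $F=\psi^\circ(Z')$. By (4) and tameness, both $(\partial_\zeta^2\mathcal M_q)F$ and $(\partial_\zeta\mathcal M_q)\partial_\zeta F$ have Frobenius norm $O_*(d^{-1/2})$. The first of these bounds uses $\|F\|_2=O_*(\sqrt d)$. With $\mathcal D$ the multiplier associated with $\psi$ and $Z'$, the remaining term is
$$
w^\top\mathcal M_q\,\partial_\zeta^2F=\sum_a(w^\top\mathcal M_q)_a\,\psi''(Z'_a)(\partial_\zeta Z'_a)^2+w^\top\mathcal M_q\mathcal D\,\partial_\zeta^2Z' .
$$
The sum is at most $C\|w^\top\mathcal M_q\|_\infty\|\partial Z'\|^2\prec d^{-1/2}$ in absolute value, by Lemma 5. The last term is covered by the induction hypothesis. This proves (13).

In particular, $\|\nabla^2Z_{12}\|_2\prec d^{-1/2}$. Also $\mathbb EZ_{12}=0$ and $\|\nabla Z_{12}\|_2=O_*(1)$, so (G1) bounds all moments. If the variance converges, (G3) gives a normal limit, the case of zero limiting variance being trivial. Since fields form a linear space, the Cramér–Wold device gives joint convergence. ∎

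#### Proof of Lemma 7

Almost surely $r=(r_0+r_1-d)_+$, so Lemma 2 gives $\dim\mathcal K/\binom d2\to\rho$.

With probability tending to one, $c_*$ is bounded away from one. If $\gamma_0+\gamma_1<1$, this holds because the matrix obtained by stacking $X$ and $Y$ has bounded condition number, by (G4). If $\gamma_0+\gamma_1>1$ and both ratios are below one, apply the same fact to the orthogonal complements of the row spaces, which have the same principal angles in $(0,\pi/2)$. If one ratio exceeds one, then $c_*=0$.

By (G4), the nonzero eigenvalues of $S_0,S_1$ are bounded away from zero and infinity. Lemma 2 therefore places the spectrum of $\mathcal H$ in $\{0\}\cup[c,C]$ with probability tending to one. Take $q(x)=(1-x/C)^m$ with $m$ large. The exceptional event is negligible in $L^4$ by (4). Compression by $\mathcal O$ changes the trace of $\mathcal P$ by at most $d$, so the bound on $\mu(q)$ follows as well.

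Now put
$$
\bar A=\mathbb E[A\mid\Pi_0,\Pi_1]=\frac d{r_0}\Pi_0-\frac d{r_1}\Pi_1,\qquad W_k=S_k-\frac d{r_k}\Pi_k .
$$
Since $I-\Pi_k\in\mathcal K$, we have $\bar A-\kappa I\in\mathcal K$, and so $R=\sqrt d\,\{\bar A+\mathcal P(W_0-W_1)\}$. Given $\Pi_0,\Pi_1$, the matrices $W_0,W_1$ are independent and centered. Hence $\mathbb E\operatorname{tr}R=0$ and
$$
\|R\|_{\rm av}^2=\frac d{r_0}+\frac d{r_1}-2+\frac1d\sum_{k=0}^1\mathbb E\|\mathcal PW_k\|_{\mathrm F}^2 .
$$

Wishart moments give $d^{-1}\mathbb E\|W_k\|_{\mathrm F}^2\to1+1/\gamma_k-1/\bar\gamma_k=1/\max\{\gamma_k,1\}$. The component of $W_k$ along $\Pi_k$ is negligible. Its traceless component is conditionally invariant under rotations of the row space, and its norm is independent of $\Pi_0,\Pi_1$. Its conditional covariance is therefore a deterministic multiple of the identity on traceless symmetric matrices over that space. By Lemma 2,
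$$
\frac{\mathbb E\|\mathcal PW_k\|_{\mathrm F}^2}{\mathbb E\|W_k\|_{\mathrm F}^2}=\mathbb E\,\frac1{r_k^2}\sum_{i,j\le r_k}K(c_i^2,c_j^2)+o(1).
$$
The empirical law of $(c_i^2)_{i\le r_k}$ converges in probability to $\nu_k$ (Wachter, 1980). Thus $\|R\|_{\rm av}\to\sigma$.

Finally, $R$ is approximated by $\sqrt d\,W$ with $W=q(\mathcal H)(A-\kappa I)+\kappa I$. Since $[R,\sqrt d\,I]=0$, (6) shows that the field $\sqrt d\,\mathcal OW$ also approximates $R$. ∎

#### Proof of Lemma 8

Choose a field $\tilde Z$ asymptotically within $\epsilon$ of $Z$. Let $\psi$ be the convolution of $\eta_t$ with a smooth symmetric density on $[-\epsilon,\epsilon]$, and put $F=\psi^\circ(\tilde Z)$. Lemma 6 gives $\mathbb E\psi'(\tilde Z_{12})=\delta+O(\epsilon)+o(1)$, so $\limsup\|f(Z)-F\|_{\rm av}=O(\epsilon)$.

Lemma 6 and Gaussian integration by parts give $[F,Z'']\to0$ for every field $Z''$. As $F$ has zero diagonal, it follows that $[F,\sqrt d\,W]\to0$ for every symmetric polynomial $W$. Approximating $Z'$ by fields and $\mathcal PA$ by $q(\mathcal H)A$ proves (ii).

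Next, $[q(\mathcal H)F,\sqrt d\,I]=[F,\sqrt d\,q(\mathcal H)I]\to0$. By (6), $\{q(\mathcal H)-\mu(q)\}F$ differs from the field $\mathcal M_qF$ by $o(1)$ in $\|\cdot\|_{\rm av}$. Lemma 7 now proves (i).

Part (iii) follows from Lemma 6 and the Lipschitz continuity of $f$. For (iv), Lemma 6 gives $\mathbb E\,d^{-2}|\eta_t(\tilde Z)|_1=b+O(\epsilon)+o(1)$, and (G1) bounds the variance of this quantity by $O(d^{-2})$. Let $\epsilon\to0$. ∎

## C Proof of Theorem 2 and Corollary 2

### C.1 Additional Notation

Passing to subsequences, assume $n_k=d^{a_k+o(1)}$, and put $\theta_0=2-a_0-\min\{a_1,1\}\in(0,2)$. Let
$$
\Delta=\mathbb EA=\Sigma^{(0)}\Psi^\star\Sigma^{(1)},\qquad Z=(A-\Delta)/s .
$$
For fixed $\theta>0$, put $\tau=\sqrt{2\theta\log d}$ and $p=d^{-\theta}$.

We write $\lessapprox$ for inequality up to a factor $d^{o(1)}$, and $\ll$ for inequality with a factor $d^{-c'}$ to spare, for some $c'>0$. An event is *overwhelming* if its complement has probability $O(d^{-C})$ for every $C$. All entries of $X,Y,Z$ are at most $\log d$ in absolute value on an overwhelming event, and we absorb such factors into $\lessapprox$.

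Call $(i,j)$ *weak* if $|\Sigma^{(k)}_{ij}|\le1/\log d$ for both $k$. Each row has at most $2M^2\log^2d$ other pairs, including the diagonal one. Let $N_i$ count the weak pairs $(i,j)$ with $|Z_{ij}|>\tau$.

### C.2 A Useful Lemma

**Lemma 9.** *Uniformly over weak pairs and bounded $u$, $\mathbb P(|Z_{ij}|>\tau+u)=d^{-\theta+o(1)}$. For all pairs, $\mathbb P(|Z_{ij}|>\tau)\lessapprox\sqrt p$. On an overwhelming event,*
$$
\max_i\|\eta_{\tau-1}(Ze_i)\|_2^2\lessapprox1+dp .
$$
*Consequently, $\mathbb EN_i\lessapprox dp$ and $\mathbb EN_i^2\lessapprox dp+(dp)^2$.*

*Proof.* Condition on the $i$th columns of $X$ and $Y$. Then $Ze_i$ is Gaussian, with mean and covariance
$$
m=\frac1s\sum_{k=0}^1(-1)^k\{(S_k)_{ii}-1\}\Sigma^{(k)}e_i,\qquad\frac1{s^2}\sum_{k=0}^1\frac{(S_k)_{ii}}{n_k}\big(\Sigma^{(k)}-\Sigma^{(k)}e_ie_i^\top\Sigma^{(k)}\big).
$$
On an overwhelming event, $|(S_k)_{ii}-1|\le n_k^{-1/2}\log d$. There, $\|m\|_2\le2M\log d$, the covariance has norm at most $2M$, and all variances are at most $1+o(1)$. For weak pairs, $|m_j|\le2$ and the variance is $1+o(1)$. This proves the first claim.

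The conditional second moment of $\|\eta_{\tau-1}(Ze_i-m)\|_2$ is $\lessapprox dp$, so Gaussian concentration proves the row bound. The bound for all pairs is Bernstein's inequality, using $\operatorname{Var}Z_{ij}\le2$ and $n_0\ge d^c$. Finally, $N_i\le\|\eta_{\tau-1}(Ze_i)\|_2^2$, which gives $\mathbb EN_i^2\lessapprox(1+dp)\,dp$. ∎

### C.3 Remaining Proof

**Upper bound.** Fix $\theta\in(\theta_0,2)$ and hold out a fraction $1/\log d$ of each sample. Let $A',s',Z'$ be computed from the remaining data. Bernstein's inequality gives $|A-A'|_\infty=O_P(s)$, and $s'/s\to1$. With $E=\eta_\tau(Z')$,
$$
\lambda_\star\le O_P(s)+s'\tau+s'\operatorname{dist}(E)+\operatorname{dist}(\Delta).
$$
Lemma 9 gives $\mathbb E\|E\|_{\mathrm F}^2\lessapprox d^2p+d\sqrt p\ll n_0n_1$. It also gives $\max_i\|Ee_i\|_2^2\lessapprox1+dp\ll n_0$ on an overwhelming event. Apply Lemma 3 to the held-out data, and (G2) with $q=\log d$. This yields $\operatorname{dist}(E)=o_P(1)$.

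It remains to bound $\operatorname{dist}(\Delta)$. Under (b), the same two results applied to the full samples give $\operatorname{dist}(\Delta)=O_P(n_0^{-1/2})$. Under (a), we use the inequality of Raskutti, Wainwright and Yu (2010): with probability tending to one, for all $v$,
$$
n_0^{-1/2}\|Xv\|_2\ge\tfrac14\|(\Sigma^{(0)})^{1/2}v\|_2-9\sqrt{\log d/n_0}\,\|v\|_1 .
$$
Lemma 4 then gives $\operatorname{dist}(\Delta)\le C\|\Psi^\star\|_{\mathrm F}\log d/n_0=o(\lambda^\circ)$. In both cases, letting $\theta\downarrow\theta_0$ proves the upper bound.

**Lower bound.** Let $g$ be smooth, odd and nondecreasing, with $g=0$ on $[0,\tau]$, $g=1$ on $[\tau+1,\infty)$ and $g'\le2$. Set $G_{ij}=g(Z_{ij})$ and $G'_{ij}=g'(Z_{ij})$ on weak pairs, and set both to zero elsewhere. Note that $1/(sn_k)\le n_0^{-1/2}$.

By Lemma 9, $\mathbb E|G|_1=d^{2-\theta+o(1)}$. The squared gradient of $|G|_1$ with respect to the data is $\lessapprox\sum_iN_i^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}|G|_1\lessapprox d^2p+d^3p^2$. Hence, for every $\theta\in(0,2)$,
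$$
|G|_1=d^{2-\theta+o_P(1)}. \tag{14}
$$

Fix $\theta<\theta_0$. We will find a diagonal $D$ such that, with probability tending to one,
$$
|D|_1\ll d^2p,\qquad\|(1-\mathcal P)(G-D)\|_{\mathrm F}\ll dp. \tag{15}
$$
To see that this suffices, note that $\langle G,A\rangle\ge s\tau|G|_1-|\langle G,\Delta\rangle|$ and
$$
\mathbb E|\langle G,\Delta\rangle|\lessapprox p|\Delta|_1\le Cpd^{3/2}\ll sd^2p .
$$
Also $\|A\|_{\mathrm F}=O_P(sd)$, and $\max_i|A_{ii}|\le s\log d$ on an overwhelming event. By (14) and (15), the matrix $\Psi=\mathcal P(G-D)$ satisfies
$$
|\Psi|_1=(1+o_P(1))|G|_1,\qquad\langle\Psi,A\rangle\ge(1-o_P(1))\,s\tau|G|_1 .
$$
The lower bound follows from (3) as $\theta\uparrow\theta_0$. We prove (15) in two cases.

*Case 1: $a_1<1$.* Take $D=0$. Let $x$ be a row of $X$ and $y$ a row of $Y$. Since $G$ is even in each of them, $x^\top Gy$ is odd in $x$ and $(Gy)_i$ is odd in $y$. Both therefore have conditional mean zero. We have
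$$
\frac{\partial(x^\top Gy)}{\partial x_i}=(Gy)_i+\frac1{sn_0}\sum_jG'_{ij}x_j(x_iy_j+x_jy_i),
$$
and, for $j\ne i$,
$$
\frac{\partial(Gy)_i}{\partial y_j}=G_{ij}-\frac{G'_{ij}y_iy_j}{sn_1},\qquad\frac{\partial(Gy)_i}{\partial y_i}=-\frac1{sn_1}\sum_jG'_{ij}y_j^2 .
$$
Two applications of the Poincaré inequality give
$$
\mathbb E(x^\top Gy)^2\lessapprox\sum_i\mathbb E\big(N_i+N_i^2/n_0\big)\lessapprox d^2p+d^3p^2/n_0 .
$$

For a unit vector $(u,v)$, the vector $X^\top u+Y^\top v$ is Gaussian, with a covariance of trace $d$ and norm at most $M$. As $n_0+n_1=o(d)$, concentration and a net argument show that all singular values of the stacked data are $(1+o_P(1))\sqrt d$. Lemma 2 thus gives $\|(1-\mathcal P)G\|_{\mathrm F}\le C\|XGY^\top\|_{\mathrm F}/d$ with probability tending to one. Moreover,
$$
d^{-2}\,\mathbb E\|XGY^\top\|_{\mathrm F}^2\lessapprox(dp)^2\Big(\frac{n_0n_1}{d^2p}+\frac{n_1}d\Big)\ll(dp)^2 .
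$$
Markov's inequality proves (15).

*Case 2: $a_1\ge1$.* Now $n_0\ll dp$. Take $D_{ii}=(sn_0)^{-1}\sum_jG'_{ij}$, so that $\mathbb E|D|_1\lessapprox d^2p/\sqrt{n_0}$.

For $x\sim N(0,\Sigma^{(0)})$ and a smooth vector field $v$, integration by parts gives
$$
\mathbb E\{x^\top v-\operatorname{tr}(\Sigma^{(0)}\nabla v)\}^2=\mathbb E\,v^\top\Sigma^{(0)}v+\mathbb E\operatorname{tr}\{(\Sigma^{(0)}\nabla v)^2\}.
$$
Apply this conditionally to a row $x$ of $X$, with $v=Ge_i$. After averaging, the right side is at most $M\,\mathbb E\|v\|_2^2+M^2\,\mathbb E\|\nabla v\|_{\mathrm F}^2\lessapprox dp$. Furthermore,
$$
\operatorname{tr}(\Sigma^{(0)}\nabla v)=D_{ii}x_i+\frac1{sn_0}\sum_jG'_{ij}\Sigma^{(0)}_{ij}x_j ,
$$
and the last term has second moment $\lessapprox dp/n_0$ by Cauchy–Schwarz. It follows that $\mathbb E\|X(G-D)\|_{\mathrm F}^2\lessapprox n_0d^2p$.

The matrix $(I-\Pi_0)(G-D)(I-\Pi_0)$ lies in $\mathcal K$. By (G4) and Markov's inequality, with probability tending to one,
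$$
\|(1-\mathcal P)(G-D)\|_{\mathrm F}\le2\|\Pi_0(G-D)\|_{\mathrm F}\le Cd^{-1/2}\|X(G-D)\|_{\mathrm F}\ll dp .
$$
This proves (15) and completes the proof of Theorem 2. ∎

*Proof of Corollary 2.* Here $A=sZ$. For $\theta<2$, (14) shows that $|Z|_\infty>\tau$ with probability tending to one. For $\theta>2$, Lemma 9 gives $\mathbb P(|Z|_\infty>\tau)\lessapprox d^2p+d\sqrt p\ll1$. Thus $|A|_\infty=(1+o_P(1))\,s\sqrt{4\log d}$, and Theorem 2(b) gives the limit $\sqrt{\theta_0/2}$. ∎
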